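# Fair Shares, Full Efficiency: Optimal Reciprocal Mechanisms for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism for federated learning (FL) is *reciprocal* if every agent receives her Shapley share at every Nash equilibrium (NE). Murhekar et al. (2025) gave a reciprocal, budget-balanced, cost-agnostic mechanism with data gain $n^{1/(1+\beta)}$ for $n$ agents and scaling exponent $\beta$, together with a Pareto-type welfare guarantee. We improve both guarantees in their model. One mechanism has data gain $\Omega(n)$ for fixed costs, which is the optimal order. Another has welfare within any $\varepsilon>0$ of the optimum. If agents also forecast the contributions of two neighbors, we attain exactly the maximum welfare, or exactly the most data that any individually rational, budget-balanced mechanism can collect. For general convex costs, the best guaranteed fraction of this maximum data is $(1+o(1))\ln\ln n/\ln n$. It becomes $(1-r)/(2-r)+o(1)$ when reciprocity is relaxed to a fixed $r<1$.

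## 1. Introduction

Agents in a federation all benefit from the jointly trained model, but each pays for her own data. Without payments they contribute too little. A server can correct this with transfers, and it should do so fairly, without a subsidy, and without knowing the agents' costs.

Murhekar, Song, Shahkar, Ray Chaudhury and Mehta (2025) meet these requirements with $\mathcal M^{\mathsf{Shap}}$, which gives each agent her Shapley share of the total payoff. They prove two efficiency theorems. Their Theorem 4.8 says that raising contributions above an equilibrium does not raise welfare. Their Theorem 4.9 says that, for power-law accuracy and linear costs, the data collected grows by a factor of at least $n^{1/(1+\beta)}$.

Both guarantees can be far from what is feasible (Examples 1 and 2). Alkarmi et al. (2026) later obtained optimal welfare with a message-passing mechanism, but gave up reciprocity. This leaves the following question.

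*How much welfare and data can a reciprocal, cost-agnostic mechanism guarantee at all of its equilibria?*

**Our Contributions.** All our mechanisms are budget-balanced, cost-agnostic and individually rational, and admit an NE. They are fully reciprocal unless stated otherwise.

- **Linear data gain.** In the model of Murhekar et al. (2025), we raise the guaranteed data gain to $\max\{n^{1/(1+\beta)},n/y\}$. Here $y$ depends only on the accuracy curve and the lowest marginal cost (Theorem 4.2). We also show that no further strengthening of their bound is possible in that model (Proposition 4.3).
- **Optimal welfare.** In the same model, with heterogeneous payoffs and convex costs, every NE can be made $\varepsilon$-optimal. With two forecasts per agent, every NE is exactly optimal (Theorem 4.6).
- **Optimal data on every instance.** For linear costs, forecasts give data gain greater than $n$. No individually rational, budget-balanced mechanism collects more on any instance, even if it knows the costs and ignores fairness (Theorem 4.7).
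- **The price of reciprocity.** For convex costs and capacities, we find the asymptotically exact tradeoff between reciprocity and data (Theorem 4.8). This addresses the first two open directions in Appendix A of Murhekar et al. (2025).

### 1.1. Related Work

Karimireddy et al. (2022) introduced the data-sharing framework and a data-maximizing mechanism that withholds accuracy from small contributors. Murhekar et al. (2023) maximize welfare with cost-dependent payments. The mechanism of Alkarmi et al. (2026) is welfare-optimal, uses $2n$ numbers per agent, and protects the option of training alone. It is proved reciprocal only at symmetric equilibria of homogeneous instances. Hakim et al. (2026) study a different notion of reciprocity, based on exchanging equal quantities of data.

Our constructions use classical devices. Holmström (1982) identified the conflict between budget balance and efficiency in teams. Legros and Matthews (1993) and Miller (1997) escape it by identifying an agent who did not deviate. Cyclic messages and quadratic penalties come from Hurwicz (1979), Walker (1981) and Varian (1994). Integer games and the monotonicity argument come from Maskin (1999). The Shapley potential is due to Hart and Mas-Colell (1989); see also Ui (2000).

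Two results in other models are close to our Theorem 4.8. Equal-pay contracts lose a factor $\Theta(\log n/\log\log n)$ (Feldman et al., 2026; see also Ding et al., 2026). Our hard instance makes Shapley shares nearly equal and meets the same obstruction. Our matching mechanism does not know the costs and attains the leading constant. Anagnostides et al. (2026) prove a tight factor 2 for deterministic cost-oblivious payments with a fixed budget and binary participation. Our case $r=0$ is the analogue of that result and follows the same pattern of argument.

## 2. Preliminaries

**Problem formulation.** Agent $i\in N=[n]$ contributes $s_i\in S_i=[0,\tau_i]$, where $\tau_i>0$. Write $\mathcal S=\prod_iS_i$ and $|s|=\sum_is_i$. Her payoff $a_i(s)$ is non-decreasing and concave. Her cost $c_i(s_i)$ is continuous, non-decreasing and convex. We subtract constants so that $a_i(0)=c_i(0)=0$, which changes neither equilibria nor Shapley values. Define

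$$A(s)=\sum_ia_i(s),\qquad W(s)=A(s)-\sum_ic_i(s_i),$$

$$W^*=\max_sW(s),\qquad X^*=\max\{|s|:W(s)\ge0\}.$$

### 2.1. Payoff and cost functions

**Regular instances** have finite $\tau_i$ and a continuously differentiable $A$ with diminishing returns: $\nabla A(s)\ge\nabla A(s')$ whenever $s\le s'$. The welfare theorem of Murhekar et al. (2025) also relies on this property, in its Lemma D.1. It holds when $a_i(s)=f_i(\sum_jw_{ij}s_j)$ with $w_{ij}\ge0$ and smooth concave $f_i$.

**Power-law instances** give all agents the accuracy $1-\alpha(1+|s|)^{-\beta}$, with $\alpha>0$ and $\beta\in(0,1]$. After normalization $A(s)=F(|s|)$, where

$$F(x)=n\alpha\big(1-(1+x)^{-\beta}\big).$$

Put $g(x)=F(x)/x$ and $g(0)=n\alpha\beta$. Both $F'$ and $g$ decrease continuously and strictly from $n\alpha\beta$ to $0$. Also $F'\le g$, and $F'$ is convex. Applying $(1-u)^\beta\le1-\beta u$ at $u=x/(1+x)$ gives

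$$\frac{n\alpha\beta}{1+x}\le g(x)\le\frac{n\alpha}{x}.\tag{1}$$

**Linear instances** are power-law instances with $c_i(x)=\gamma_ix$, $\gamma_i>0$, and $S_i=[0,\infty)$. This is the setting of Theorem 4.9 of Murhekar et al. (2025), whose proof takes capacities to be non-binding. Put

$$\gamma=\min_i\gamma_i,\qquad y=(\alpha\beta/\gamma)^{1/(1+\beta)},\qquad X^W=\max\{0,\;n^{1/(1+\beta)}y-1\}.$$

Then $X^W$ maximizes $F(x)-\gamma x$, and $X^*$ is the largest $x$ with $F(x)\ge\gamma x$.

### 2.2. Shapley value

Let $s[C]$ be $s$ with the entries outside $C$ set to zero. The Shapley value (Shapley, 1953) is

$$\varphi_i(s)=\mathbb E\big[A(s[C\cup\{i\}])-A(s[C])\big],$$

where $C$ is the set of predecessors of $i$ in a uniformly random order. It satisfies $\sum_i\varphi_i(s)=A(s)$, and $\varphi_i(s)=0$ if $s_i=0$. The next two lemmas are proved in Appendix B.

**Lemma 2.1.** *In a regular instance:*

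*(a) $\varphi_i(s)\ge A(s)-A(0,s_{-i})$.*

*(b) If $s^*$ maximizes $W$ and $e\le s^*$, then $\varphi_i(e)\ge c_i(e_i)$ for all $i$.*

*(c) For every $\varepsilon>0$ there is $\delta>0$, independent of the costs, with the following property. If no change of one coordinate of $s$ raises $W$ by more than $\delta$, then $W(s)\ge W^*-\varepsilon$.*

**Lemma 2.2.** *In a power-law instance, suppose $s$ has at most $k\le n$ positive entries, each at most $\theta$. Then $\varphi_i(s)\ge s_i\,g(k\theta)$ for all $i$.*

## 3. Mechanisms and Metrics for FL

**Definition 3.1** (Mechanism). Each agent chooses a contribution and possibly a message. The payments $p_i$ are deterministic functions of these choices. Agent $i$ has *reward* $R_i=a_i+p_i$ and utility $R_i-c_i$. A mechanism without messages is *plain*.

Plain mechanisms are exactly those of Murhekar et al. (2025). As there, NE means pure Nash equilibrium. We specify mechanisms by their rewards.

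**Definition 3.2** (Admissibility). A mechanism is *admissible* for a class of instances if it has an NE on each instance and is:

- *cost-agnostic*: its rules do not depend on the costs;
- *budget-balanced*: $\sum_iR_i=A(s)$ at every profile;
- *individually rational* (IR): $R_i\ge c_i(s_i)$ for all $i$ at every NE.

### 3.1. Metrics to Evaluate FL Mechanisms

**Fairness metrics.** A mechanism is *$r$-reciprocal* if $R_i\ge r\varphi_i(s)$ for all $i$ at every NE. It is *fully reciprocal* if $r=1$; budget balance then forces $R=\varphi$ at every NE. A plain mechanism *treats equals equally* if, at every $s$, identical agents with equal contributions receive equal payments.

**Efficiency metrics.** IR and $\sum_ip_i\le0$ imply $W(s)\ge0$. Hence no IR mechanism without a subsidy collects more than $X^*$.

The *data gain* and *accuracy gain* compare the worst NE of a mechanism with the best NE without payments. They are the ratios of total data and of total unnormalized accuracy. In a linear instance, the first-order conditions show that every NE without payments has total $\max\{0,y-1\}$. The data gain is therefore defined when $\gamma<\alpha\beta$. For the accuracy gain we also assume that the baseline accuracy is positive, which is automatic if $\alpha\le1$.

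If every NE satisfies $1+|s|\ge Gy$ with $G\ge1$, then

$$\mathsf{DataGain}\ge G,\qquad\mathsf{AccGain}\ge1+\alpha y^{-\beta}(1-G^{-\beta}).\tag{2}$$

Indeed, $(Gy-1)/(y-1)\ge G$, and the baseline accuracy is at most 1. Murhekar et al. (2025) prove $|s|\ge X^W$, which yields (2) with $G=n^{1/(1+\beta)}$.

*Example 1 (Data).* Let $\alpha=\beta=1$, $n=100$, $\gamma_1=1/4$, and $\gamma_j>100$ for $j>1$. One sample is contributed without payments. Under $\mathcal M^{\mathsf{Shap}}$ only agent 1 contributes, and she gives $X^W=19$. Theorems 4.2 and 4.7 guarantee $99$ and $X^*=399$, respectively.

*Example 2 (Welfare).* Let $\alpha=\beta=1$ and $\gamma_i=n/4$ for all $i$. Then $W^*=n/4$ and $X^*=3$. The mechanism $\mathcal M^{\mathsf{Shap}}$ has a symmetric NE $(z,\dots,z)$ with $\frac1n\sum_{k=1}^nF'(kz)=n/4$. Its total cost is $z\sum_kF'(kz)\ge F(nz)-F(z)$. Its welfare is therefore at most $F(z)\le nz\le3$, an $O(1/n)$ fraction of the optimum.

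## 4. Fair and Optimal FL Mechanisms

Full proofs for this section are in Appendix C.

### 4.1. $\mathcal M^{\mathsf{Floor}}$: Linear Data Gain

**Definition 4.1** (Mechanism $\mathcal M^{\mathsf{Floor}}$). For $n\ge2$, let $T>0$ solve $g(T)=\alpha\beta$. Start from the rewards $\varphi(s)$. Each agent with $0<s_i<T$ pays a fine of $n\alpha$, which the other agents share equally.

By (1), $n-1\le T\le n/\beta$.

**Theorem 4.2.** *$\mathcal M^{\mathsf{Floor}}$ is plain, admissible for linear instances, and fully reciprocal, and it treats equals equally. If $\gamma<\alpha\beta$, every NE satisfies*

$$|s|\ge\max\{T,X^W\}.$$

*In particular, (2) holds with $G=\max\{n^{1/(1+\beta)},\,n/y\}$.*

**Proposition 4.3.** *Consider any plain, admissible, fully reciprocal mechanism for linear instances. Fix $\gamma_j=2n\alpha\beta$ for $j>1$, and let $\gamma_1=\gamma$ range over $(0,\alpha\beta)$.*

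*(i) If every NE has $|s|\ge X^W$ for every $\gamma$, then every NE has $|s|\le\max\{T,X^W\}$.*

*(ii) In all cases, $\inf_\gamma\mathsf{DataGain}\le n^{1/(1+\beta)}$.*

**Implications.** For fixed $\alpha,\beta,\gamma$, the data gain is $\Omega(n)$ whatever the other agents' costs are. This order is optimal, since $X^*\le n\alpha/\gamma$. By (i), Theorem 4.2 is the strongest improvement of the bound $|s|\ge X^W$, in terms of $\gamma$, that a plain mechanism can offer. By (ii), a gain of $n$ uniformly in $\gamma$ requires messages.

### 4.2. Forecast Mechanisms

Under $\mathcal M^{\mathsf{Shap}}$, one function determines both an agent's reward and her marginal incentive. Forecasts let us choose the two separately.

**Definition 4.4** (Forecast mechanism). Let $n\ge3$, with indices taken modulo $n$. An *action* $b_i$ is a contribution $s_i$, possibly paired with a number $\sigma_i\in S_i$. Fix a division rule $D$ with $\sum_iD_i(s)=A(s)$, and *incentive functions* $v_i(x;b)$ for $x\in S_i$.

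Each agent chooses an action and forecasts the actions of her two neighbors. Let $b^i$ be $b$ with entries $i$ and $i+2$ replaced by the forecasts of agent $i+1$. Let $s^i$ be the contribution vector of $b^i$. Start from the rewards $D(s)$ and make these transfers for each $i$:

1. Agent $i+2$ pays agent $i$ the amount
$$t_i=\big[v_i(s_i;b^i)-v_i(s^i_i;b^i)\big]-\big[D_i(s_i,s^i_{-i})-D_i(s^i)\big].$$
2. Agent $i+1$ pays agent $i+2$ the squared error of her forecast of $b_i$. She pays agent $i$ the squared error of her forecast of $b_{i+2}$.

**Lemma 4.5.** *A forecast mechanism is budget-balanced. A profile is an NE if and only if all forecasts are correct and*

$$s_i\in\arg\max_{x\in S_i}\{v_i(x;b)-c_i(x)\}\quad\text{for all }i.\tag{3}$$

*At every NE the rewards are $D(s)$.*

To *exclude* a profile $b$, we set $v_i(x;b)=\mathbf 1[x\ne s_i]$. Costs are continuous, so (3) then fails at $b$.

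### 4.3. Optimal Welfare

**Theorem 4.6.** *Consider regular instances with $n\ge3$.*

*(i) There is an admissible, fully reciprocal forecast mechanism with continuous payments whose equilibrium contributions are exactly the maximizers of $W$.*

*(ii) For every $\varepsilon>0$, there is a plain, admissible, fully reciprocal mechanism that treats equals equally and has $W(s)\ge W^*-\varepsilon$ at every NE.*

*(iii) Part (ii) is false for $\varepsilon=0$.*

*Proof Sketch.* For (i), take $D=\varphi$ and $v_i(x;s)=A(x,s_{-i})$. For (ii), pay Shapley shares on a fine finite set of vectors in which no positive coordinate is repeated. The contributions of the other agents then reveal what a deviator should have contributed, and so replace the forecasts.

**Implications.** Reciprocity costs nothing in welfare. In particular, the tension that Alkarmi et al. (2026) observe between their two mechanisms can be avoided, provided IR means non-negative utility.

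### 4.4. Optimal Data and Accuracy

Call $s$ *flat* if all its positive entries are equal. For $\lambda\in[0,1]$, put $\pi_\lambda=\lambda g+(1-\lambda)F'$. Let $\mathcal M^\lambda$ be the forecast mechanism with $D=\varphi$ that excludes non-flat vectors and otherwise uses $v_i(x;s)=\pi_\lambda(|s|)\,x$.

**Theorem 4.7.** *For $n\ge3$, $\mathcal M^\lambda$ is admissible for linear instances and fully reciprocal. All its equilibria have the same total $X_\lambda$, and their welfare is $F(X_\lambda)-\gamma X_\lambda$. As $\lambda$ goes from 0 to 1, $X_\lambda$ moves continuously and monotonically from $X^W$ to $X^*$. If $\gamma<\alpha\beta$, then $\mathcal M^1$ satisfies (2) with $G=ny^\beta>n$.*

**Implications.** On every linear instance, $\mathcal M^1$ attains the most data and accuracy possible under IR and budget balance. Moreover, every vector satisfies $W(s)\le F(|s|)-\gamma|s|$. So the family $\mathcal M^\lambda$ traces the whole feasible Pareto frontier of total data and welfare, from maximum welfare at $\lambda=0$ to zero welfare at $\lambda=1$.

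### 4.5. Convex Costs: The Price of Reciprocity

Fix $\alpha$ and $\beta$. Consider power-law instances with finite capacities, arbitrary convex costs, and $X^*\ge\sqrt n$. The last condition only excludes federations that can afford very little data. Let $\rho_n(r)$ be the supremum, over admissible $r$-reciprocal mechanisms with any messages, of the infimum of $|s|/X^*$ over these instances and their equilibria.

**Theorem 4.8.** *As $n\to\infty$,*

$$\rho_n(1)=(1+o(1))\frac{\ln\ln n}{\ln n},\qquad\rho_n(r)=\frac{1-r}{2-r}+o(1)\quad\text{for fixed }r\in[0,1).$$

*The upper bound for $r=1$ holds even for mechanisms that know the costs.*

*Proof Sketch.* A uniform price per sample elicits a large supply, but Shapley shares may not cover the costs of large contributors. The server therefore accepts only the $k$ largest offers and truncates them at a common level. Lemma 2.2 gives IR, and averaging over $k$ shows that enough data survives. Harmonic capacities give the matching upper bound.

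**Implications.** Exact reciprocity has an unbounded but slowly growing cost in data. Any fixed relaxation makes that cost constant.

## A. Discussion and Conclusion

Reciprocity is compatible with optimal welfare and, for linear costs, with optimal data. The results have the following limits.

- They concern pure equilibria. We prove no convergence theorem for learning dynamics.
- IR means non-negative utility, as in Murhekar et al. (2025). We do not guarantee the utility of training alone.
- The data guarantee of $\mathcal M^{\mathsf{Floor}}$ covers the range $\gamma<\alpha\beta$, where the data gain is defined. Outside it, the mechanism may collect nothing. Theorem 4.7 has no such restriction.
- The fully reciprocal forecast mechanisms make the same payments as $\mathcal M^{\mathsf{Shap}}$ when forecasts are correct, but may treat equals differently otherwise.
- The mechanism of Theorem 4.6(ii) uses discontinuous, unbounded payments off equilibrium. Whether continuous plain payments suffice remains open.

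## B. Proofs from Section 2

**Proof of Lemma 2.1.** (a) The marginal contribution of $i$ to $C$ is $\int_0^{s_i}\partial_iA(x,s[C]_{-i})\,dx$. By diminishing returns, it is smallest for $C=N\setminus\{i\}$. It is also at least $s_i\,\partial_iA(s)$.

(b) We may assume $e_i>0$. By optimality, the left derivative of $c_i$ at $s_i^*$ is at most $\partial_iA(s^*)$. Convexity, diminishing returns and the last bound in (a) give

$$c_i(e_i)\le e_i\,\partial_iA(s^*)\le e_i\,\partial_iA(e)\le\varphi_i(e).$$

(c) Since $\nabla A$ is uniformly continuous, there is $t\in(0,1]$ such that

$$A(s_i+t\Delta,s_{-i})-A(s)\ge t\Delta\,\partial_iA(s)-\frac{t\varepsilon}{2n}$$

for all $s$, $i$ and $\Delta$ with $s_i+\Delta\in S_i$. Put $\delta=t\varepsilon/(2n)$. Let $s^*$ maximize $W$ and take $\Delta=s_i^*-s_i$. The hypothesis on $s$ and the convexity of $c_i$ give

$$(s_i^*-s_i)\,\partial_iA(s)-c_i(s_i^*)+c_i(s_i)\le\varepsilon/n.$$

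Summing over $i$ and using the concavity of $A$ gives $W^*-W(s)\le\varepsilon$. ∎

**Proof of Lemma 2.2.** Assume $s_i>0$, and take a set of $k$ agents that contains all contributors. The number $j$ of its members preceding $i$ is uniform on $\{0,\dots,k-1\}$. The predecessors of $i$ hold at most $j\theta$ samples. By concavity, her marginal contribution is at least

$$F(j\theta+s_i)-F(j\theta)\ge\frac{s_i}{\theta}\big(F((j+1)\theta)-F(j\theta)\big).$$

The average over $j$ is $s_iF(k\theta)/(k\theta)$. ∎

## C. Proofs from Section 4

### Proof of Theorem 4.2

The rules are symmetric and independent of the costs, and the fines are transfers. This gives equal treatment, cost-agnosticism and budget balance.

The fines that an agent receives do not depend on her own choice. Since $\varphi_i<n\alpha$, every contribution in $(0,T)$ is strictly dominated by $0$. The equilibria are therefore those of the game with strategy sets $\{0\}\cup[T,\infty)$ and utilities $\varphi_i(s)-\gamma_is_i$. No fine is paid at an NE, so the mechanism is fully reciprocal. Comparing with the deviation to $0$ gives IR.

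*Existence.* Define

$$P(s)=\sum_{\emptyset\ne C\subseteq N}\frac{(|C|-1)!\,(n-|C|)!}{n!}\,A(s[C]).$$

Then $P(s)-P(0,s_{-i})=\varphi_i(s)$, so $P(s)-\sum_i\gamma_is_i$ is an exact potential. It is continuous and tends to $-\infty$ as $|s|\to\infty$. It thus attains a maximum on the closed strategy space, and a maximizer is an NE.

*Data.* Let $\gamma_1=\gamma<\alpha\beta$, let $s$ be an NE, and put $X=|s|$. We have $s\ne0$, since $F(T)-\gamma T=(\alpha\beta-\gamma)T>0$. Hence some agent $j$ has $s_j\ge T$, and $X\ge T$. It remains to prove $F'(X)\le\gamma$, which is equivalent to $X\ge X^W$.

If $s_1>0$, agent 1 does not gain by contributing more. So $\gamma\ge\partial_1\varphi_1(s)\ge F'(X)$.

If $s_1=0$, consider her deviation to $T$. Her predecessors always hold at most $X$ samples. With probability $1/2$ she precedes $j$, and then they hold at most $X-T$. Hence

$$\gamma T\ge\varphi_1(T,s_{-1})\ge\tfrac12\big[F(X)-F(X-T)\big]+\tfrac12\big[F(X+T)-F(X)\big]=\frac12\int_{X-T}^{X+T}F'\ge TF'(X).$$

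The last step uses the convexity of $F'$. Finally, $1+T\ge n$ gives the stated value of $G$. ∎

### Proof of Proposition 4.3

We have $\varphi_j(s)\le n\alpha\beta s_j$. Reciprocity and IR therefore force $s_j=0$ for $j>1$ at every NE. Let $E$ be the set of $x$ such that $(x,0,\dots,0)$ is an NE for some $\gamma\in(0,\alpha\beta)$.

At each such vector agent 1 has reward $F(x)$, and rewards do not depend on $\gamma$. So any equilibrium contribution at cost $\gamma$ maximizes $F(x)-\gamma x$ over $E$, and hence over the closure $\bar E$. This function is strictly concave, with its peak at $X^W(\gamma)$.

(i) Let $t=\inf E$. The hypothesis gives $t\ge X^W(\alpha\beta)>0$. IR gives $g(x)\ge\gamma$ at any equilibrium contribution $x$. Letting $\gamma\uparrow\alpha\beta$ shows that $t\le T$.

Suppose an equilibrium at some $\gamma$ has $x>\max\{T,X^W(\gamma)\}$. Then $\bar E$ misses $[X^W(\gamma),x)$, so $t<X^W(\gamma)$. Let $u$ be the largest point of $\bar E$ below $X^W(\gamma)$. Then $\bar E$ misses $(u,x)$, and $F'(u)\le\alpha\beta$.

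Take $\gamma'$ slightly below $F'(u)$. Then $X^W(\gamma')\in(u,x)$, and strict concavity gives $F(u)-\gamma'u>F(x)-\gamma'x$. Every maximizer over $\bar E$ at cost $\gamma'$ is thus at most $u<X^W(\gamma')$. This contradicts the hypothesis.

(ii) If $E$ is bounded, the data gain tends to $0$ as $\gamma\to0$. Otherwise, take a large $x\in E$ and set $\gamma=F'(x)$. The equilibrium contribution is then $x=X^W(\gamma)$. The data gain is $(n^{1/(1+\beta)}y-1)/(y-1)$, which tends to $n^{1/(1+\beta)}$ as $x\to\infty$. ∎

### Proof of Lemma 4.5

All adjustments to $D(s)$ are transfers, so the budget is balanced.

Fix an agent $i$. The profiles $b^i$ and $b^{i-2}$ depend on neither her action nor her forecasts. The same is therefore true of the amount $t_{i-2}$ that she pays. The penalties she receives concern other agents' forecasts of agents $i\pm2\ne i$, so she cannot affect them either. Up to terms outside her control, her utility is

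$$D_i(s)-D_i(s_i,s^i_{-i})+v_i(s_i;b^i)-c_i(s_i)-(\text{her two squared errors}).$$

Her forecasts enter only the last term, so they are correct at every NE. When the other agents' forecasts are correct, $b^i$ equals the current profile $b$, and it stays fixed if she deviates. The two $D_i$ terms then cancel for every contribution she may choose. Her best-response condition is thus (3), together with correct forecasts. With correct forecasts, all transfers vanish. ∎

### Proof of Theorem 4.6

**Part (i).** Take $D=\varphi$ and $v_i(x;s)=A(x,s_{-i})$. The payments are continuous. Condition (3) says that no change of one coordinate raises $W$. By Lemma 2.1(c), this is equivalent to $W(s)=W^*$. Maximizers exist by compactness, and Lemma 2.1(b) gives IR.

**Part (ii).** Take $\delta$ from Lemma 2.1(c), and put $\eta=\delta/3$. Choose a finite set $E\subset\mathcal S$ containing $0$ such that:

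- no positive number occurs twice among all coordinates of all members of $E$;
- every $s\in\mathcal S$ has some $e\in E$ with $e\le s$ and $A(e)\ge A(s)-\eta$.

To obtain $E$, take a fine grid and slightly lower the positive coordinates of each grid point. Costs are non-decreasing, so the second property gives $W(e)\ge W(s)-\eta$.

Call agent $i$ *pinned* at $s$ if $s_{-i}=e_{-i}$ for some *witness* $e\in E$. The witness is unique if $s_{-i}\ne0$. If two agents are pinned at $s\notin E$, all other coordinates of $s$ vanish. Otherwise their witnesses would share a positive coordinate, so they would coincide and equal $s$. Three pinned agents would thus force $s=0\in E$. Hence at most two agents are pinned at any $s\notin E$.

*The mechanism.* Apply the first rule that fits.

1. If $s\in E$, the rewards are $\varphi(s)$.
2. If only one agent contributes, she gets $A(s)-\eta$ and every other agent gets $\eta/(n-1)$.
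3. Suppose some agent is pinned. Each pinned agent $i$, with witness $e$, gets $0$ if $s_i=0$, and gets $\varphi_i(e)+A(s)-A(e)-3\eta$ otherwise. Every agent with the same contribution as $i$ gets the same reward. The remaining agents share what is left of $A(s)$ equally.
4. Otherwise, $R_i=A(s)/n+\ell(s_i)-\frac1n\sum_j\ell(s_j)$. Here $\ell(x)$ is the reduced denominator of $x$ if $x$ is rational, and $0$ if not.

Rule 3 is well defined. It applies only when at least two agents contribute, so witnesses are unique. If two agents are pinned, they are the only contributors, and their contributions differ by the choice of $E$. A third agent then remains. If one agent is pinned, not all contributions are equal, since her witness would otherwise repeat a positive number. Again some agent remains.

The mechanism is therefore budget-balanced and cost-agnostic. Equal contributions always receive equal rewards; under rule 1, the only ties are at zero.

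*There is no NE outside $E$.* At $s\notin E$, some agent $j$ is not pinned, and in particular $s_{-j}\ne0$. Let her move to a positive rational $x$ that is not a coordinate of any member of $E$. Then nobody is pinned and rule 4 applies. Her reward is unbounded over such $x$, while her cost is bounded, so she has a profitable deviation. Every NE thus lies in $E$, and the mechanism is fully reciprocal.

*Deviations from $e\in E$.* Let $s=(x,e_{-i})$ with $x\ne e_i$.

- If $e_{-i}=0$, the utility of agent $i$ changes from $W(e)$ to $W(s)$ when $s\in E$, and to $W(s)-\eta$ otherwise.
- If $e_{-i}\ne0$ and $x>0$, rule 3 applies. Her gain is $W(s)-W(e)-3\eta$.
- If $e_{-i}\ne0$ and $x=0$, her new utility is $\eta/(n-1)$ when exactly one contributor remains, and $0$ otherwise.

Deviating to $0$ yields non-negative utility, so every NE is IR. At an NE, no change of one coordinate to a positive value raises $W$ by more than $3\eta=\delta$. By continuity, the same holds for a change to $0$. Lemma 2.1(c) gives $W(e)\ge W^*-\varepsilon$.

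*Existence.* Let $e^1$ maximize $W$ among the members of $E$ with at most one contributor. Then $W(e^1)\ge W(s)-\eta$ for every $s\in\mathcal S$ with at most one contributor. If $W(e^1)\ge W^*-3\eta$, the list above shows that $e^1$ is an NE.

Otherwise, every $s$ with at most one contributor has $W(s)<W^*-2\eta$. Choose $e\in E$ below a welfare maximizer, with $W(e)\ge W^*-\eta$. It has at least two contributors, so no deviation to $x>0$ is profitable. By Lemma 2.1(b), no deviation yielding utility $0$ is profitable. If $(0,e_{-i})$ has exactly one contributor, Lemma 2.1(a) gives

$$\varphi_i(e)-c_i(e_i)\ge W(e)-W(0,e_{-i})>\eta,$$

so that deviation is not profitable either. Thus $e$ is an NE.

**Part (iii).** Take power-law payoffs with finite capacities. Each interior $s$ is the unique maximizer of $W$ for the costs $c_i(x)=F'(|s|)x^2/(2s_i)$. An exactly optimal mechanism must have $s$ as an NE for these costs. If it is also plain, cost-agnostic and fully reciprocal, then $R=\varphi$ throughout the interior. The equilibrium condition becomes $\partial_i\varphi_i(s)=F'(|s|)$. This is false, because $F'$ is strictly decreasing and so $\partial_i\varphi_i(s)>F'(|s|)$. ∎

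### Proof of Theorem 4.7

The function $\pi_\lambda$ decreases continuously and strictly from $n\alpha\beta$ to $0$. By Lemma 4.5, $s$ is an equilibrium vector if and only if it is flat and $\pi_\lambda(|s|)\le\gamma_i$ for all $i$, with equality for contributors.

If $\gamma\ge n\alpha\beta$, the only such vector is $0$, and $X^W=X^*=0$. Otherwise, these are the flat vectors supported on agents of cost $\gamma$ with total $X_\lambda=\pi_\lambda^{-1}(\gamma)$. Such vectors exist and have the stated welfare. Symmetry gives $\varphi_i(s)=g(X_\lambda)s_i\ge\gamma s_i$, which is IR.

The root $X_\lambda$ is continuous in $\lambda$, and it is non-decreasing because $g\ge F'$. Its endpoints are $X_0=X^W$ and $X_1=X^*$. Finally, $g(X^*)=\gamma$ and (1) give $1+X^*\ge n\alpha\beta/\gamma=ny^{1+\beta}$. ∎

### Proof of Theorem 4.8

Write $H_k=\sum_{j\le k}1/j$. We begin with two facts about prices.

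First, for every continuous function $\pi$ there is $\sigma\in\mathcal S$ with

$$\sigma_i\in\arg\max_{x\in S_i}\{\pi(|\sigma|)\,x-c_i(x)\}\quad\text{for all }i.\tag{4}$$

To see this, let $\sigma$ maximize $\int_0^{|\sigma|}\pi-\sum_ic_i(\sigma_i)$ over $\mathcal S$. By convexity, moving $\sigma_i$ a fraction $t$ of the way to $x$ changes the objective by at least

$$t\big[\pi(|\sigma|)(x-\sigma_i)-c_i(x)+c_i(\sigma_i)\big]-o(t).$$

The bracket must therefore be non-positive.

Second, suppose a price $p>0$ satisfies $c_i(x)\ge p(x-\sigma_i)$ for all $i$ and $x$. Summing at a vector that attains $X^*$ gives $F(X^*)\ge p(X^*-|\sigma|)$. That is,

$$\frac{|\sigma|}{X^*}\ge1-\frac{g(X^*)}{p}.\tag{5}$$

Next, fix $m\ge1$. For $k\in[n]$, keep the $k$ largest entries of $\sigma$, truncate them at $|\sigma|/(mk)$, and set the other entries to zero. Let $Q(\sigma)$ be the resulting vector of largest total. Break all ties by index.

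**Lemma C.1.** *The vector $s=Q(\sigma)$ satisfies $s\le\sigma$ and $\varphi_i(s)\ge s_i\,g(|\sigma|/m)$. For every integer $L\ge1$,*

$$|s|\ge|\sigma|\cdot\min\Big\{\frac1{mL},\frac{\ln L}{H_{Ln}}\Big\}.$$

*Proof.* Assume $\sigma\ne0$. The first claim is immediate, and the second is Lemma 2.2. For the third, rescale so that $|\sigma|=1$ and sort $\sigma$ in decreasing order. For each integer $k\ge1$, put

$$V_k=\sum_{i\le\min(k,n)}\min\{\sigma_i,1/(mk)\}.$$

Since $V_k\le V_n$ for $k>n$, we have $|s|=V:=\max_kV_k$.

Suppose $V<1/(mL)$. From $V\ge V_i\ge\min\{i\sigma_i,1/m\}$ we get $\sigma_i<1/(mLi)$. Entry $i$ is thus counted in full in $V_k$ whenever $i\le k\le Li$. Hence

$$VH_{Ln}\ge\sum_{k\le Ln}\frac{V_k}{k}\ge\sum_i\sigma_i\sum_{k=i}^{Li}\frac1k\ge\ln L.\qquad∎$$

**Lower bound for $r=1$.** Let $n$ be large, and put $m=\ln\ln n$. Use the forecast mechanism with actions $(s_i,\sigma_i)$ and $D=\varphi$. Exclude all profiles with $s\ne Q(\sigma)$. For the others, put $p=g(|\sigma|/m)$ and

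$$v_i(x;b)=p\min\{x,s_i\}+p\,(x-\sigma_i)_+.$$

For existence, take $\sigma$ from (4) with $\pi(x)=g(x/m)$, and let $s=Q(\sigma)$. The concave function $px-c_i(x)$ peaks at $\sigma_i\ge s_i$. So $v_i-c_i$ is non-decreasing on $[0,s_i]$ and non-increasing on $[\sigma_i,\tau_i]$. It is also non-increasing on $[s_i,\sigma_i]$, where $v_i$ is constant. Thus (3) holds.

Now take any NE. Condition (3) at $x=0$ and Lemma C.1 give $c_i(s_i)\le ps_i\le\varphi_i(s)$, which is IR. Condition (3) at $x>\sigma_i$ gives $c_i(x)\ge p(x-\sigma_i)$, and this inequality is trivial for $x\le\sigma_i$. So (5) applies.

If $|\sigma|\le X^*$, then $p\ge g(X^*/m)$ and

$$\frac{|\sigma|}{X^*}\ge1-\frac{F(X^*)}{mF(X^*/m)}=1-o(1).$$

The error is uniform over instances, because $m\to\infty$ and $X^*/m\ge\sqrt n/m\to\infty$. So $|\sigma|\ge(1-o(1))X^*$ in all cases. Lemma C.1 with $L=\lfloor\ln n/m^2\rfloor$ now yields

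$$|s|\ge(1-o(1))\frac{\ln\ln n}{\ln n}\,X^*.$$

**Lower bound for $r<1$.** Use actions $s_i$, with

$$D_i(s)=r\varphi_i(s)+(1-r)g(|s|)s_i,\qquad v_i(x;s)=(1-r)g(|s|)\,x.$$

This mechanism is $r$-reciprocal, and it has an NE by (4). At any NE, put $p=(1-r)g(|s|)$. Condition (3) gives $c_i(s_i)\le ps_i\le D_i(s)$, which is IR. It also gives $c_i(x)\ge p(x-s_i)$ for all $x$.

Fix $0<z<(1-r)/(2-r)$. If $|s|\le zX^*$, then (5) with $\sigma=s$ gives

$$z\ge1-\frac{g(X^*)}{(1-r)\,g(zX^*)}=1-(1+o(1))\frac{z}{1-r}.$$

This is false for large $n$. Hence $\rho_n(r)\ge z$ for large $n$.

**Upper bounds.** Fix $n$ with $H_n\ge2$, and let $\kappa\in\{1,2\}$. For a large parameter $\Lambda$, set

$$\tau_i=\frac{\kappa\Lambda}{iH_n},\qquad c_i(x)=\frac{n\alpha x}{\Lambda}.$$

Write $o_\Lambda(1)$ for terms that vanish as $\Lambda\to\infty$. For fixed $t<1$ and large $\Lambda$, collecting $t\Lambda$ samples costs $tn\alpha\le F(t\Lambda)$. Hence $(1-o_\Lambda(1))\Lambda\le X^*\le\Lambda$, and the instance belongs to the class.

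Consider an NE of any IR, budget-balanced, $r$-reciprocal mechanism. Write $R_i=r\varphi_i(s)+n\alpha q_i$. Then $q_i\ge0$ and $\sum_iq_i\le1-r$.

Let $K=\{i:s_i\ge\sqrt\Lambda\}$ and $k=|K|$. An agent in $K$ comes first among $K$ with probability $1/k$. Otherwise, her marginal contribution is at most $n\alpha(1+\sqrt\Lambda)^{-\beta}$. So IR gives

$$s_i/\Lambda\le1/k+q_i+o_\Lambda(1)\quad\text{for }i\in K.$$

If $K$ is non-empty, then

$$\sum_{i\in K}\min\Big\{\frac{\kappa}{iH_n},\frac1k\Big\}\le\int_0^k\min\Big\{\frac{\kappa}{tH_n},\frac1k\Big\}\,dt=\frac{\kappa}{H_n}\Big(1+\ln\frac{H_n}{\kappa}\Big)=:\delta_\kappa.$$

Agents outside $K$ contribute at most $n\sqrt\Lambda$ in total. Combining these bounds with $s_i\le\tau_i$ gives

$$|s|/\Lambda\le1-r+\delta_\kappa+o_\Lambda(1).\tag{6}$$

For $r=1$, take $\kappa=1$ and let $\Lambda\to\infty$. This gives

$$\rho_n(1)\le\frac{1+\ln H_n}{H_n}=(1+o(1))\frac{\ln\ln n}{\ln n}.$$

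Cost-agnosticism was not used.

For $r<1$, take $\kappa=2$ and fix an NE with contributions $s$. Replace the costs by

$$\tilde c_i(x)=\frac{n\alpha}{\Lambda}(x-s_i)_+.$$

Then $\tilde c_i(x)-\tilde c_i(s_i)\ge c_i(x)-c_i(s_i)$ for all $x$. The mechanism is cost-agnostic, so no deviation becomes more attractive, and the same profile is still an NE.

Since $|s|\le\Lambda$, at least $\Lambda$ units of capacity are unused. The samples in $s$ are now free. The new instance therefore has $X^*\ge|s|+(1-o_\Lambda(1))\Lambda$, and it belongs to the class. Using (6) and letting $\Lambda\to\infty$ gives

$$\rho_n(r)\le\frac{1-r+\delta_2}{2-r+\delta_2}=\frac{1-r}{2-r}+o(1).\qquad∎$$
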